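# Estimating Causal Effects from the Output of RFCI

Claude

*Autonomous unpublished manuscript*

## Abstract

The LV-IDA algorithm of Malinsky and Spirtes (2016) estimates causal effects by regression, choosing covariates from a partial ancestral graph (PAG). For large problems its authors obtain that graph from RFCI, a fast substitute for FCI. Every edge mark placed by RFCI is correct in the large-sample limit. We ask whether the resulting effect estimates are also correct, and show that they need not be. There is a linear Gaussian model on eight measured variables for which RFCI, with perfect independence tests, returns a well-formed PAG, and LV-IDA returns a single estimate with arbitrarily large error. We then prove that deciding whether an adjustment set is valid, given the graph returned by RFCI, is coNP-complete even at bounded degree. Finally, we show that additional independence tests, of no higher order than those RFCI has already performed, restore correctness.

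**Keywords:** Causal inference, ancestral graphs, latent variables, covariate adjustment, RFCI

## 1. Introduction

When the causal graph is unknown, effects are often estimated in two stages: a search algorithm produces a graph, and a graphical criterion selects covariates for adjustment. Malinsky and Spirtes (2016) developed this strategy for systems with latent confounders. Their LV-IDA algorithm applies the generalized back-door criterion (Maathuis and Colombo, 2015) to each member of an equivalence class, and reports "NA" where confounding cannot be excluded.

The theory behind LV-IDA concerns the PAG found by FCI. The same is true of the later and stronger methods for the second stage, including complete adjustment criteria (Perković et al., 2018), complete identification algorithms (Jaber et al., 2022), and procedures which avoid listing the equivalence class (Wang et al., 2023). But FCI is infeasible for large graphs, and a footnote of Malinsky and Spirtes records that they used RFCI (Colombo et al., 2012) in those cases. The substitution looks harmless. RFCI may retain edges that FCI would delete, but its arrowheads and tails are provably correct, and extra edges ordinarily just make a graphical criterion more cautious.

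Ancestral graphs are an exception, because in them the *presence* of one edge is the evidence that another edge is unconfounded. We show that RFCI can manufacture this evidence, so that LV-IDA replaces an "NA" by a wrong number (Theorem 4.2). One might hope to amend the adjustment criterion to suit RFCI, as has been done for other classes of graphs. We show that no sound and complete amendment can be checked in polynomial time unless P = NP (Theorem 4.3). The problem can nevertheless be removed by going back to the data (Section 5). To our knowledge, the validity of adjustment in the output of RFCI has not been examined before.

Several earlier results are close to ours. The edges which RFCI fails to delete were studied by Colombo et al. (2012) and Claassen et al. (2013), and our constructions build on the standard five-variable example of such an edge (Spirtes et al., 2000). Wang and Zhou (2026) prove hardness for a different problem, orienting an exact PAG under background knowledge. Our repair adapts an idea from anytime FCI (Spirtes, 2001) and from the closure graphs of Kocaoglu (2023) and Lee et al. (2025): variables which cannot be separated by the available conditioning sets may be treated as adjacent. We apply it to the underlying causal diagram, so that confounding is preserved along with independence and ancestry.

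## 2. Definitions and Background

We represent the causal system by a *diagram* $\mathcal G$ on the measured variables. It has directed edges, which form no cycle, and bidirected edges, each standing for an unmeasured parent of its two endpoints. A pair may carry both kinds of edge. There are no selection variables. The endpoints of a bidirected edge are *spouses*. We write $pa$, $An$ and $adj$ for parents, ancestors and neighbors. Every vertex is its own ancestor, and its other ancestors are *proper*.

We assume the Markov and faithfulness conditions and perfect independence tests. Thus $U$ and $V$ are judged independent given $\mathbf S$ exactly when $\mathbf S$ *separates* (m-separates) them in $\mathcal G$. We use the following form of separation (Darwiche, 2009: Theorem 4.1, applied with the latent parents made explicit).

**Lemma 2.1** *For $U,V\notin\mathbf S$, form the* pruned graph *by restricting $\mathcal G$ to $An(\{U,V\}\cup\mathbf S)$ and deleting every directed edge out of a member of $\mathbf S$. Then $\mathbf S$ separates $U$ and $V$ if and only if they lie in different components of the pruned graph.*

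Call a path between $U$ and $V$ a *bridge* if all its vertices lie in $An(\{U,V\})$. By Lemma 2.1, a separating set must contain a non-collider of every bridge. Also, if some subset of $\mathbf A$ separates $U,V\notin\mathbf A$, then so does $\mathbf A\cap An(\{U,V\})$.

To *orient a pair by ancestry* is to join it by $U\to V$ if $U\in An(V)$, and by $U\leftrightarrow V$ if neither is an ancestor of the other. The maximal ancestral graph (MAG) $\mathcal M$ of $\mathcal G$ joins the pairs that no set separates, oriented by ancestry. It has the same separations and ancestor relations as $\mathcal G$, and it is *ancestral*: no vertex is an ancestor of its spouse (Richardson and Spirtes, 2002). The PAG of $\mathcal G$ shows the marks common to all MAGs Markov equivalent to $\mathcal M$, with circles elsewhere.

Given the skeleton of $\mathcal M$ and one separating set for each missing edge, the PAG is obtained by orienting v-structures and applying rules R1–R10 of Zhang (2008b). We need two of these explicitly, where $*$ is any mark:

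- R1: if $A\,{*}\!\!\to B\,{\circ}\!\!-\!\!{*}\,C$ and $A,C$ are non-adjacent, orient $B\to C$.
- R2: if $A\,{*}\!\!\to B\to C$ or $A\to B\,{*}\!\!\to C$, and $A\,{*}\!\!-\!\!{\circ}\,C$, orient $A\,{*}\!\!\to C$.

A set $\mathbf Z$ is *valid* for $(X,Y)$ in $\mathcal G$ if $f(y\mid do(x))=\int f(y\mid x,\mathbf z)f(\mathbf z)\,d\mathbf z$ in every model of $\mathcal G$, faithful or not. In a linear model the total effect of $X$ on $Y$ is then $\beta_{X|\mathbf Z}$, the coefficient of $X$ in the regression of $Y$ on $X$ and $\mathbf Z$.

An edge $X\to V$ of an ancestral graph is *visible* if some vertex $W$ not adjacent to $V$ has a path into $X$ whose interior vertices, if any, are colliders and parents of $V$. We call $W$ a *witness*. Let $\mathcal M_{\underline X}$ be $\mathcal M$ without its visible edges out of $X$.

**Theorem 2.2** (Maathuis and Colombo, 2015) *If $\mathbf Z$ contains no descendant of $X$ and separates $X$ from $Y$ in $\mathcal M_{\underline X}$, then $\mathbf Z$ is valid for $(X,Y)$ in every diagram with MAG $\mathcal M$.*

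## 3. LV-IDA and RFCI

The global version of LV-IDA computes one *entry* for each MAG $\mathcal M$ represented by its input. The entry is 0 if $Y$ is not a descendant of $X$. Otherwise let $\mathbf Z=\text{D-SEP}(X,Y,\mathcal M_{\underline X})$. This is the set of vertices other than $X$ that are joined to $X$ in $\mathcal M_{\underline X}$ by a path inside $An(\{X,Y\})$ whose interior vertices are all colliders. The entry is "NA" if $\mathbf Z$ contains a descendant of $X$, and $\beta_{X|\mathbf Z}$ otherwise. The local version does the same on a subgraph around $X$.

RFCI (Colombo et al., 2012: Algorithm 3.2) has three steps.

1. Start from the complete graph. At *levels* $n=0,1,2,\dots$, test each remaining edge given the $n$-element subsets of the current neighbors of either endpoint. On finding an independence, delete the edge and record the conditioning set as the pair's *sepset*.
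2. For each unshielded triple $\langle A,B,C\rangle$, test both of its edges given $sepset(A,C)\setminus\{B\}$, deleting an edge if an independence is found. Orient each surviving triple as a v-structure if $B\notin sepset(A,C)$. By their Lemma 3.1, this happens exactly when $B\notin An(\{A,C\})$.
3. Repeat the following until nothing changes. Apply R1–R3 exhaustively. Where a discriminating path ends in a triangle with a circle still to be oriented, test the edges of the path before applying R4. Apply R5–R10.

They prove (Theorem 3.2) that the output represents the true diagram in the following sense.

**Definition 3.1** (*RFCI-PAG*) *A graph $\mathcal C$* represents *$\mathcal G$ if (i) every pair non-adjacent in $\mathcal C$ is separated in $\mathcal G$ by some set; (ii) no adjacent pair $U,V$ is separated by a subset of $adj(U,\mathcal C)$ or of $adj(V,\mathcal C)$; and (iii) on an edge between $U$ and $V$, a tail at $U$ implies $U\in An(V)$ and an arrowhead at $U$ implies $U\notin An(V)$.*

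Orienting every edge of $\mathcal C$ by ancestry in $\mathcal G$ gives the *true orientation* $\mathcal H$. This is an ancestral graph which contains $\mathcal M$ and has the same ancestor relations. We call its additional edges *spurious*.

## 4. Intervention Effects from an RFCI-PAG

We first locate what can go wrong. Call two vertices *crossed* if each has a spouse that is a proper ancestor of the other. All proofs are in the appendix.

**Proposition 4.1** *Let $\mathcal C$ represent $\mathcal G$, with MAG $\mathcal M$ and true orientation $\mathcal H$. Every spurious edge is bidirected and joins a crossed pair of $\mathcal H$. If every edge out of $X$ that is visible in $\mathcal H$ is visible in $\mathcal M$, then the entry computed from $\mathcal H$ is either "NA" or the true effect.*

So the danger is a false witness. Steps 2 and 3 of RFCI retest just the kinds of edges that make up witness paths, and they do expose the simplest false witnesses. The following example evades both steps.

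Throughout, $i\in\{1,2\}$ and $j=3-i$. Let $\mathcal H_0$ have vertices $U_1,U_2,X_1,X_2,W_1,W_2,T,Y$ and edges

$$U_i\to X_i,\quad X_i\to W_j,\quad X_i\to T,\quad U_i\to Y,\quad X_i\to Y,\quad T\to Y,$$

$$U_1\leftrightarrow U_2,\quad X_1\leftrightarrow X_2,\quad W_1\leftrightarrow W_2,\quad U_i\leftrightarrow W_i,\quad T\leftrightarrow W_i,\quad X_i\leftrightarrow W_i .$$

Obtain $\mathcal G_0$ from $\mathcal H_0$ by deleting the two edges $X_i\leftrightarrow W_i$ and adding the confounder $X_1\leftrightarrow Y$.

**Theorem 4.2** *Suppose the true diagram is $\mathcal G_0$.*

*(a) For every ordering of the variables, RFCI returns $\mathcal H_0$. This graph is a MAG and is its own PAG. RFCI performs the same tests, with the same results, as it would if $\mathcal H_0$ were the true diagram.*

*(b) For the effect of $X_1$ on $Y$, both versions of LV-IDA then return the single number $\beta=\beta_{X_1|\{U_1,U_2,X_2\}}$. On the output of FCI, global LV-IDA reports an "NA".*

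*(c) Let $\tau$ be the true effect. Over the faithful linear Gaussian models of $\mathcal G_0$, the pairs $(\tau,\beta)$ are dense in $\mathbb R^2$.*

The vertex $T$ defeats Step 2: it belongs to every set separating $W_i$ from $Y$, and conditioning on it makes $W_i$ and $X_i$ dependent. The symmetry defeats Step 3: each $X_i$ has its own false witness, so R1 orients both edges $X_i\to Y$ and leaves no circle to prompt a test.

By (a), nothing in the run of RFCI reveals the error. The complete criterion of Perković et al. (2018) accepts the same adjustment set, since that set really is valid in $\mathcal H_0$. None of this contradicts Colombo et al., as every mark of $\mathcal H_0$ is correct in $\mathcal G_0$.

For a PAG found by FCI, validity of an adjustment set can be decided in polynomial time (Perković et al., 2018). For RFCI the situation is different.

**Theorem 4.3** *Given $\mathcal C$, $X$, $Y$ and $\mathbf Z$, it is coNP-complete to decide whether $\mathbf Z$ is valid for $(X,Y)$ in every diagram represented by $\mathcal C$. The problem remains coNP-hard when $\mathcal C$ is an actual output of RFCI whose degree is bounded by an absolute constant. On such inputs it also remains coNP-hard if we quantify only over diagrams for which RFCI returns $\mathcal C$, or if we ask whether any set is valid in all the diagrams.*

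The source of the hardness is that the edges of $\mathcal C$ cannot be judged one at a time. Condition (i) of Definition 3.1 can force at least one of several edges to be spurious. Condition (ii) can allow an edge to be spurious only if at least one of several others is real. Together these constraints express satisfiability.

## 5. Restoring Correctness

A particular witness can be checked with a few more tests.

**Proposition 5.1** *Let $X\to V$ be visible in $\mathcal H$ through a path $\pi$ from a witness $W$, and let $\mathbf S$ separate $W$ and $V$ in $\mathcal G$. If no subset of $\mathbf S$ separates two consecutive vertices of $\pi$, then $X\to V$ is visible in $\mathcal M$.*

This takes at most $|adj(V,\mathcal C)|\,2^{|\mathbf S|}$ tests, however large the graph. With Proposition 4.1 it certifies the entry computed from $\mathcal H$. But $\mathcal H$ need not be a MAG (it is not in the proof of Theorem 4.3), so it need not be among the MAGs that LV-IDA considers. Algorithm 5.1 removes this difficulty too.

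**Algorithm 5.1:** CLOSE

```
Input:  the graph C and the sepsets returned by RFCI
Output: a PAG P
1. Let F be the family of all subsets of the recorded sepsets.
2. for each edge of C, between U and V say, that has no tail
3.     if some S in F, not containing U or V, separates U and V
4.         then delete the edge and record S as its sepset
5. end
6. Reset all marks to circles, orient v-structures, and apply R1-R10.
```

Suppose there are $p$ variables, $\mathcal C$ has $m$ edges, and the largest sepset has size $k$. Then the algorithm performs at most $m\binom p2 2^k$ tests, each conditioning on at most $k$ variables. In the hard instances of Theorem 4.3, $k$ is bounded and this cost is polynomial.

Say that a diagram *agrees with $\mathcal G$ on $\mathcal F$* if it has the same separations as $\mathcal G$ given each set in $\mathcal F$.

**Theorem 5.2** *(a) The output $\mathcal P$ is the PAG of a diagram that contains $\mathcal G$ and has the same ancestor relations. In particular, the output of global LV-IDA on $\mathcal P$ contains the true effect or "NA".*

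*(b) A formula for an intervention effect is correct in all diagrams with PAG $\mathcal P$ if and only if it is correct in all diagrams that agree with $\mathcal G$ on $\mathcal F$.*

Thus every sound identification method for PAGs may be applied to $\mathcal P$, and $\mathcal P$ loses no formula that tests given sets in $\mathcal F$ could justify.[1]

[1] We refer to global LV-IDA because the local version needs a separate correction. In the PAG with edges $I\,{\circ}\!\!\to X\leftrightarrow W\leftarrow\!\!{\circ}\,J$, $X\to M\to Y$ and $W\to A\to Y$, the subgraph used by the local version omits $A$. Then $W$ ceases to be an ancestor of $Y$ and is left out of the regression, although the global version rightly includes it. So Theorem 4.2 of Malinsky and Spirtes (2016), which equates the two outputs, does not hold as stated.

## 6. Conclusion

Correct edge marks are not enough to estimate causal effects in the presence of latent variables. Adjacencies carry the evidence against confounding, and those reported by RFCI can mislead. Deciding from the graph when they are safe is intractable unless P = NP, whereas a modest number of further tests makes them safe.

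These are worst-case results with perfect tests, and they do not say how often the error arises in applications. Theorem 4.3 concerns the graph alone, which is the input to graphical adjustment criteria. We have not determined the complexity when the sepsets are supplied as well.

## Appendix A.

The first lemma is essentially known (compare Claassen et al., 2013).

**Lemma A.1** *In an ancestral graph, neither member of a crossed pair is an ancestor of the other. A non-adjacent pair that is not crossed is separated by the parents of one of its members.*

**Proof.** If $V\in An(U)$, no spouse of $U$ is an ancestor of $V$, for it would be an ancestor of $U$. This proves the first claim. For the second, we can therefore name the pair so that $U\notin An(V)$ and $U$ has no spouse in $An(\{U,V\})$. Then $U$ is isolated in the pruned graph given $pa(U)$. □

**Proof of Proposition 4.1.** Parents in $\mathcal M$ are neighbors in $\mathcal C$. By Definition 3.1(ii) and Lemma A.1, the endpoints of a spurious edge are crossed in $\mathcal M$, hence in $\mathcal H$, and the edge is bidirected.

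If $Y$ is not a descendant of $X$ in $\mathcal H$, the effect is 0. Otherwise suppose that $\mathbf Z=\text{D-SEP}(X,Y,\mathcal H_{\underline X})$ contains no descendant of $X$, and prune $\mathcal H_{\underline X}$ given $\mathbf Z$. No directed edge out of $X$ remains, since its head would be in $\mathbf Z$. The vertices reached from $X$ by bidirected edges lie in $\mathbf Z\cup\{X\}$, and so do their parents. Hence the component of $X$ lies in $\mathbf Z\cup\{X\}$ and omits $Y$. By hypothesis $\mathcal M_{\underline X}$ is a subgraph of $\mathcal H_{\underline X}$, so the separation holds there too, and Theorem 2.2 applies. □

To follow the runs of RFCI we need some terminology. Let $\mathcal H$ be an ancestral graph, and $\mathcal G$ a diagram with the same directed edges. An edge of $\mathcal H$ is *absent* if it is not in $\mathcal G$. A pair is *$n$-separated* if it is non-adjacent in $\mathcal H$ and is separated in $\mathcal G$ by at most $n$ of the $\mathcal H$-neighbors of one of its members. A *leaf* is a vertex whose only edge is directed out of it.

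**Lemma A.2** *Suppose the following hold.*

*(a) Every pair non-adjacent in $\mathcal H$ is $n$-separated for some $n$.*

*(b) Every absent edge $U\leftrightarrow V$ has a bridge in $\mathcal G$ and a number $n$ such that:*

- *every set separating $U$ and $V$ in $\mathcal G$ has more than $n$ elements;*
- *each non-collider of the bridge is $n$-separated from $U$ and from $V$;*
- *for each unshielded triple of $\mathcal H$ containing the edge, either the outer pair is $n$-separated, or no set separating the outer pair separates $U$ and $V$ once the middle vertex is removed from it.*

*(c) From the skeleton and v-structures of $\mathcal H$, R1–R3 determine all marks except those at leaves.*

*Then on $\mathcal G$, for every ordering, RFCI returns $\mathcal H$ with circles at the leaves.*

**Proof.** Suppose Step 1 deletes an edge of $\mathcal H$, and consider the first such edge $U\leftrightarrow V$. It must be absent; take $n$ from (b). The level must exceed $n$. Until this moment all $\mathcal H$-neighbors have remained neighbors, so every $n$-separated pair has already lost its edge. The conditioning set therefore contains no non-collider of the bridge, a contradiction.

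By (a), Step 1 ends with the skeleton of $\mathcal H$, and every $n$-separated pair has a sepset of size at most $n$. By (b), Step 2 deletes nothing. It orients exactly the v-structures of $\mathcal H$, because $\mathcal H$ is ancestral and has the ancestor relations of $\mathcal G$. By (c), no triangle contains a circle after R1–R3, so Step 3 performs no test. No rule changes the circle at a vertex whose only edge is ${\circ}\!\!\to$. □

**Proof of Theorem 4.2.** In $\mathcal H_0$, the vertices $U_i$ have no proper ancestors, the spouses of $T$ have no children, and $Y$ has no spouses. So crossed pairs lie among $X_1,X_2,W_1,W_2$, which are mutually adjacent. By Lemma A.1, $\mathcal H_0$ is a MAG. We check the conditions of Lemma A.2 for $\mathcal G_0$.

*Condition (a).* A non-adjacent pair not containing $Y$ is separated in $\mathcal H_0$ by the parents of one member. The pruned graph omits $Y$, so the separation holds in $\mathcal G_0$. A non-adjacent pair containing $Y$ is separated by $pa(Y)$, since the component of $Y$ is then $\{Y,X_1,X_2\}$.

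*Condition (b).* For $X_i\leftrightarrow W_i$ take $n=1$. Every separating set contains $U_i$ and $X_j$, because of the bridges $X_i\leftarrow U_i\leftrightarrow W_i$ and $X_i\leftrightarrow X_j\to W_i$. The bridge

$$X_i\leftrightarrow X_j\leftarrow U_j\leftrightarrow U_i\leftrightarrow W_i$$

has the single non-collider $U_j$, which is separated from $X_i$ by $\{U_i\}$ and from $W_i$ by $\{X_j\}$. The only unshielded triple containing the edge is $\langle W_i,X_i,Y\rangle$. Every set separating $W_i$ and $Y$ contains $T$, because of $W_i\leftrightarrow T\to Y$. No set containing $T$ separates $X_i$ and $W_i$, because of $X_i\to T\leftrightarrow W_i$.

*Condition (c).* The vertex $U_i$ is not adjacent to $X_j$, $W_j$ or $T$. The resulting v-structures supply every arrowhead except those at $T$ and those on $X_i\leftrightarrow W_i$. R1 then gives $U_i\to X_i$ (using $U_j$), $U_i\to Y$ (using $W_i$), and $X_i\to W_j$ and $X_i\to T$ (using $U_i$). R2, applied to

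$$W_i\leftrightarrow U_i\to X_i,\qquad X_i\leftrightarrow X_j\to W_i,\qquad W_i\leftrightarrow X_i\to T,$$

supplies the remaining arrowheads. Finally R1 gives $X_i\to Y$ and $T\to Y$ (using $W_i$).

So RFCI returns $\mathcal H_0$. The same orientation steps show that $\mathcal H_0$ is its own PAG.

Next we compare the two runs. The set $\{U_1,U_2,X_j\}$ separates $X_i$ and $W_i$ in $\mathcal G_0$. Hence the MAG $\mathcal M_0$ of $\mathcal G_0$ is $\mathcal H_0$ without the two edges $X_i\leftrightarrow W_i$. Suppose $\mathbf S$ separates some pair in $\mathcal M_0$ but not in $\mathcal H_0$. Then, for some $i$, the vertices $X_i$ and $W_i$ lie in different components of the pruned $\mathcal M_0$. The three bridges above force $U_1,U_2,X_j\in\mathbf S$.

If also $X_i\in\mathbf S$, then $\{X_1,X_2\}$ is a component contained in $\mathbf S$. The extra edges only attach it to the single component containing whichever $W$'s are present, so they connect no new pair outside $\mathbf S$. Thus $X_i\notin\mathbf S$. Then $T$ and $W_j$ are not in the pruned graph, since either would connect $X_i$ to $W_i$, and so neither is $Y$.

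The two diagrams therefore differ only on the tests of $X_i,W_i$ given $\{U_1,U_2,X_j\}$. RFCI never performs these on $\mathcal G_0$, since it retains both edges. This proves (a).

For (b), in $\mathcal H_0$ the vertex $W_1$ is a witness for $X_1\to Y$, and $U_1$ is a witness for $X_1\to T$ and $X_1\to W_2$. Neither $W_i$ is an ancestor of $X_1$ or $Y$. So D-SEP is $\{U_1,U_2,X_2\}$, which contains no descendant of $X_1$. The local subgraph includes every vertex joined to $X_1$ by a collider path, so here it is the whole graph. In $\mathcal M_0$, collider paths into $X_1$ start only at $U_1$, $X_2$ or $U_2$. All three are adjacent to $Y$, so $X_1\to Y$ is invisible and the entry of $\mathcal M_0$ is "NA".

For (c), write $b$ for the edge coefficients and $\omega$ for the covariances of the error terms $\varepsilon$. Then $\tau=b_{YX_1}+b_{YT}b_{TX_1}$, and $Y$ equals $\tau X_1+b_{YT}\varepsilon_T+\varepsilon_Y$ plus a linear function of $U_1,U_2,X_2$. The residual of $X_1$ on these three variables is $\varepsilon_{X_1}-(\omega_{X_1X_2}/\omega_{X_2X_2})\varepsilon_{X_2}$. Therefore

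$$\beta=\tau+\frac{\omega_{X_1Y}}{\omega_{X_1X_1}-\omega_{X_1X_2}^2/\omega_{X_2X_2}}.$$

Varying $b_{YX_1}$, and the coefficient on $Y$ of its latent parent, gives every value of $(\tau,\beta)$. This map is continuous, and faithful parameters are dense (Spirtes et al., 2000: Theorem 3.2). □

We turn to Theorem 4.3, reducing from satisfiability of Boolean circuits with fan-in and fan-out at most two. Introduce a variable for each input and gate, and let $\varphi$ be the usual set of clauses saying that every gate is evaluated correctly. Each clause has at most three literals, on distinct variables, and each variable occurs boundedly often. The formula $\varphi$ is always satisfiable. The circuit is satisfiable exactly when some satisfying assignment makes its output variable $s$ true.

Construct $\mathcal H$ as follows. An arrow between sets stands for all edges from the first set to the second.

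1. For each $e$ that is a clause, a variable or a negated variable, add
$$A_e\leftrightarrow P_e\leftrightarrow Q_e\leftrightarrow B_e,\qquad A_e\to Q_e,\qquad B_e\to P_e.$$
Call $P_e\leftrightarrow Q_e$ the *link* of $e$.
2. For each literal $\ell$, add $A_\ell\leftarrow R_\ell\to B_\ell$. Put $\mathbf N_\ell=\{A_\ell,B_\ell,R_\ell\}$.
3. For each clause $c$ and each $\ell\in c$, add $P_\ell\to A_c$, $Q_\ell\to B_c$ and $\mathbf N_\ell\to\{P_c,Q_c\}$. Put $\mathbf N_c=\{A_c,B_c\}\cup\bigcup_{\ell\in c}(\mathbf N_\ell\cup\{P_\ell,Q_\ell\})$.
4. For each variable $v$, add $Q_v\leftrightarrow P_{\neg v}$. The *chain* of $v$ is $\langle P_v,Q_v,P_{\neg v},Q_{\neg v}\rangle$, and the chain of a clause $c$ is $\langle P_c,Q_c\rangle$.
5. Give each chain $\langle V_1,\dots,V_r\rangle$ two new vertices $E,F$, its *guards*. Add
$$E\leftrightarrow V_1,\quad V_r\leftrightarrow F,\quad \{V_2,\dots,V_r\}\to E,\quad \{V_1,\dots,V_{r-1}\}\to F,$$
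and $\mathbf N_e\to\{E,F\}$ for each link $e$ on the chain.
6. Add a copy of $\mathcal H_0$ without $U_1\leftrightarrow U_2$. Add $P_s\to U_1$, $Q_s\to U_2$ and $\mathbf N_s\to\{X_1,X_2,W_1,W_2,Y\}$.
7. Give every vertex so far, except $X_1$, $X_2$ and $T$, two new leaves as parents.

Let $\mathcal C$ be $\mathcal H$ with circles at the leaves, and let $\mathbf Z=\{U_1,U_2,X_2\}\cup\mathbf N_s$. The construction takes polynomial time, and its degree is bounded.

The vertices fall into blocks: one for each variable, one for each clause, and the copy of $\mathcal H_0$. Edges between blocks are directed from variable blocks to the other kinds. So a directed path between two vertices of one block stays in that block, and crossed pairs lie within blocks.

Inside a variable or clause block, the proper descendants of a chain vertex are guards. Those of $A_e$ are $Q_e$ and the guards, and those of $B_e$ are $P_e$ and the guards. The only proper descendant of $V_1$ is $F$, and that of $V_r$ is $E$. It follows that $\mathcal H$ is ancestral and that its crossed pairs are

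$$\{P_e,Q_e\},\qquad\text{the pairs of guards},\qquad\{X_i,W_i\},\qquad\{W_1,W_2\}.$$

Only the pairs of guards are non-adjacent.

For an assignment $\alpha$ satisfying $\varphi$, obtain $\mathcal G_\alpha$ from $\mathcal H$ by deleting the links of all clauses and of all false literals. If $\alpha$ makes $s$ true, also delete both edges $X_i\leftrightarrow W_i$ and add $X_1\leftrightarrow Y$.

**Lemma A.3** *On every $\mathcal G_\alpha$, RFCI returns $\mathcal C$.*

**Proof.** We check the conditions of Lemma A.2.

*Condition (a).* Pairs other than guards are handled as in the proof of Theorem 4.2; the parents of $X_1$ and $X_2$ are again parents of $Y$. For guards $E,F$, condition on their chain and on the sets $\mathbf N_e$ of its links. These are all neighbors of $F$, and they are all the non-leaf proper ancestors of $E$ and $F$. Only bidirected edges and leaf edges survive pruning. The only bidirected path between the guards in $\mathcal H$ runs along the chain, and one of its links has been deleted.

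*Condition (b).* There are three kinds of absent edge.

Case 1: the link of a false literal $\ell$. Take $n=1$. Every separating set contains $A_\ell$ and $B_\ell$. Use the bridge
$$P_\ell\leftrightarrow A_\ell\leftarrow R_\ell\to B_\ell\leftrightarrow Q_\ell.$$
Its non-collider $R_\ell$ is separated from $P_\ell$ by $\{B_\ell\}$ and from $Q_\ell$ by $\{A_\ell\}$. In an unshielded triple $\langle P_\ell,Q_\ell,K\rangle$, the vertex $K$ is a leaf, a neighbor on the chain, some $B_c$, or $U_2$. In the first two cases $\emptyset$ separates $K$ from $P_\ell$. In the last two $\{Q_\ell\}$ does, since no clause contains both $\ell$ and its negation. Triples $\langle Q_\ell,P_\ell,K\rangle$ are symmetric.

Case 2: the link of a clause $c$. Take $n=3|c|+1$, the number of non-leaf parents of either endpoint. Every separating set contains $A_c$, $B_c$ and the $3|c|$ common parents. For a true literal $\ell\in c$, use the bridge
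$$P_c\leftrightarrow A_c\leftarrow P_\ell\leftrightarrow Q_\ell\to B_c\leftrightarrow Q_c.$$
The only other vertices adjacent to exactly one endpoint are leaves. Let $K$ be $P_\ell$, $Q_\ell$ or a leaf of $Q_c$. Then $An(\{P_c,K\})$ contains no spouse or child of $P_c$, so the non-leaf parents of $P_c$ separate it from $K$. The argument for $Q_c$ is symmetric.

Case 3: the edge $X_i\leftrightarrow W_i$, when $s$ is true. Take $n=4$, again the number of non-leaf parents of either endpoint. Every separating set contains $U_i$, $X_j$ and $\mathbf N_s$. Use the bridge displayed in the proof of Theorem 4.2, with $U_1\leftrightarrow U_2$ replaced by $U_1\leftarrow P_s\leftrightarrow Q_s\to U_2$. Its non-colliders are $U_j$, $P_s$ and $Q_s$. As in Case 2, each endpoint is separated from these by its non-leaf parents, and so is $X_i$ from the leaves of $W_i$. The only remaining unshielded triple is $\langle W_i,X_i,Y\rangle$, which is handled by $T$ as before.

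*Condition (c).* Let $V$ have leaves. They form a v-structure at $V$, and every other edge at $V$ forms an unshielded triple with a leaf. So each mark at $V$ is determined by a v-structure or by R1. The arrowheads at $X_i$ from $U_i$, $X_j$ and $\mathbf N_s$ belong to v-structures, since $U_i$ is adjacent to neither $X_j$ nor $\mathbf N_s$. The other marks at $X_i$, and those at $T$, follow from the applications of R1 and R2 used for $\mathcal H_0$. □

**Lemma A.4** *If the circuit is unsatisfiable, $\mathbf Z$ is valid for $(X_1,Y)$ in every diagram represented by $\mathcal C$.*

**Proof.** Let $\mathcal M$ be the MAG of such a diagram. The true orientation is $\mathcal H$, except that some leaf edges may be bidirected. This creates no crossed pair, since such a leaf has no proper ancestors or descendants. By Proposition 4.1, the only edges that can be missing from $\mathcal M$ are links, the edges $X_i\leftrightarrow W_i$, and $W_1\leftrightarrow W_2$.

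Every chain has a link missing from $\mathcal M$. Otherwise its guards would be joined by a bridge with no non-colliders, contrary to Definition 3.1(i). So every clause link is missing, and no variable has both of its links in $\mathcal M$.

Every clause $c$ has a literal whose link is in $\mathcal M$. Otherwise, prune for the pair $P_c,Q_c$ given $\{A_c,B_c\}\cup\bigcup_{\ell\in c}\mathbf N_\ell$. Leaves aside, the component of $P_c$ consists of $P_c$, $A_c$, and the vertices $P_\ell,A_\ell$ for $\ell\in c$. So a subset of $adj(P_c,\mathcal C)$ separates $P_c$ and $Q_c$, contrary to Definition 3.1(ii).

The literals whose links are in $\mathcal M$ therefore extend to an assignment satisfying $\varphi$. Since the circuit is unsatisfiable, the link of $s$ is missing.

It follows that $X_1\leftrightarrow W_1$ is in $\mathcal M$. Otherwise, prune for this pair given $\{U_1,X_2\}\cup\mathbf N_s\subseteq adj(X_1,\mathcal C)$. Leaves aside, the component of $W_1$ is $\{W_1,U_1,P_s,A_s\}$, again contrary to Definition 3.1(ii).

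So $W_1$ is a witness for $X_1\to Y$ in $\mathcal M$, and $U_1$ is a witness for the other two edges out of $X_1$. When $\mathcal M_{\underline{X_1}}$ is pruned for $X_1,Y$ given $\mathbf Z$, the component of $X_1$ is $\{X_1,X_2\}$. As $\mathbf Z$ contains no descendant of $X_1$, Theorem 2.2 applies. □

**Proof of Theorem 4.3.** Since $\varphi$ is satisfiable, Lemma A.3 shows that $\mathcal C$ is an output of RFCI. If the circuit is unsatisfiable, $\mathbf Z$ is valid in every represented diagram by Lemma A.4. If it is satisfiable, RFCI returns $\mathcal C$ on a diagram containing both $X_1\to Y$ and $X_1\leftrightarrow Y$, in which no set is valid. This proves all the hardness claims.

For membership in coNP, a negative answer is certified by a diagram on the vertices of $\mathcal C$. By the remarks after Lemma 2.1, Definition 3.1 can be checked with at most two separation queries per pair. Validity in a given diagram is decided by the adjustment criterion of Shpitser et al. (2010), in polynomial time (van der Zander et al., 2014). □

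The results of Section 5 rest on one more lemma.

**Lemma A.5** *Fix a set $\mathbf S$. Add to $\mathcal G$ any number of edges, oriented by ancestry, between pairs that no subset of $\mathbf S$ separates. Then the ancestor relations and the separations given $\mathbf S$ are unchanged.*

**Proof.** Ancestor relations are clearly unchanged. Fix a pair and prune both diagrams given $\mathbf S$. It suffices to show that if a new edge between $U$ and $V$ survives, then $U$ and $V$ are already connected in the pruned $\mathcal G$.

Put $\mathbf S'=(\mathbf S\cap An(\{U,V\}))\setminus\{U,V\}$. This set does not separate $U$ and $V$, so they have a bridge in $\mathcal G$ with no directed edge out of $\mathbf S'$. All vertices of the bridge lie in the pruned graph, because $U$ and $V$ do. If the new edge is bidirected, neither endpoint has a child in $An(\{U,V\})$. If it is $U\to V$, then $V$ has no child there, and $U\notin\mathbf S$ because the edge survived. Either way the bridge has no directed edge out of $\mathbf S$, so it survives. □

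**Proof of Proposition 5.1.** The edge $X\to V$ is in $\mathcal M$ by Proposition 4.1. If it is invisible there, some diagram $\mathcal G'$ with MAG $\mathcal M$ contains $X\leftrightarrow V$ (Zhang, 2008a: Lemma 10). This diagram has the same separations and ancestor relations as $\mathcal G$. Add the edges of $\pi$ to $\mathcal G'$. By Lemma A.5, $\mathbf S$ still separates $W$ and $V$. But $\pi$ followed by $X\leftrightarrow V$ is a bridge with no non-colliders, a contradiction. □

**Proof of Theorem 5.2.** Obtain $\mathcal G^+$ from $\mathcal G$ by adding an edge, oriented by ancestry, for every pair that no member of $\mathcal F$ separates. Since $\mathcal F$ is closed under subsets, Lemma A.5 shows that $\mathcal G^+$ agrees with $\mathcal G$ on $\mathcal F$. Hence the MAG of $\mathcal G^+$ joins exactly the pairs that no member of $\mathcal F$ separates.

This is the skeleton computed by Algorithm 5.1, because edges with a tail are never spurious. Every recorded sepset lies in $\mathcal F$, so it separates its pair in $\mathcal G^+$. Line 6 therefore returns the PAG of $\mathcal G^+$. Every model of $\mathcal G$ is a model of $\mathcal G^+$, so the entry computed from the MAG of $\mathcal G^+$ is "NA" or the true effect. This proves (a).

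For (b), a diagram with PAG $\mathcal P$ has the separations of $\mathcal G^+$, and so agrees with $\mathcal G$ on $\mathcal F$. Conversely, suppose $\mathcal G'$ agrees with $\mathcal G$ on $\mathcal F$. The same skeleton and sepsets are then correct for $(\mathcal G')^+$, whose PAG is therefore $\mathcal P$. Every model of $\mathcal G'$ is a model of $(\mathcal G')^+$. The two classes of diagrams thus have the same models. □
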